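# BandMADA: Instance-Optimal Rates for High-Dimensional I.I.D. Symmetric Unimodal Noise through Hyper-gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-adaptive optimizers (MADA) interpolate between base optimizers and learn the interpolation by hyper-gradient descent. We show that a method of this kind can match the best algorithm designed for the noise at hand. We consider $L$-smooth non-convex objectives on $\mathbb R^d$ with initial gap $\Delta$ and bounded gradients. The gradient noise is additive, with i.i.d. coordinates of density $p$. The goal is an average absolute gradient entry of at most $\varepsilon$, where $\varepsilon$ is small and $d$ is polynomially large.

We prove that for **every** $p$, every algorithm needs $\Omega\big(L\Delta/(d\varepsilon^2H_p(\varepsilon))\big)$ stochastic gradients. Here $H_p(\varepsilon)$ is the largest squared Hellinger distance between $p$ and a shift of $p$ by at most $\varepsilon$. We then introduce BandMADA, which interpolates between sign-type optimizers by projected hyper-gradient descent with a proximal term. Without knowing $p$, it attains this bound up to a universal constant whenever $p$ is symmetric, unimodal, Lipschitz near its mode, and has a moment of order above one. Thus inverse Fisher information replaces the variance in the usual $\varepsilon^{-4}$ rate, and uniform noise gives $\varepsilon^{-3}$. Finally, we construct instances on which BandMADA is polynomially faster than every member of any prescribed list of $\exp(\varepsilon^{-1/6})$ coordinate-wise optimizers.

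## 1 Introduction

Different optimizers win on different tasks. Ozkara et al. (2024) asked whether one optimizer can be best on all of them. They proposed MADA, which places several optimizers in a polytope and moves through it by hyper-gradient descent during training. Their experiments favor the learned optimizer. Their theory covers a prescribed interpolation of two optimizers and improves constants in an upper bound. It leaves open how good a *learned* interpolation can be.

Worst-case analysis cannot settle this question, because SGD is already minimax optimal under bounded variance (Ghadimi and Lan, 2013; Arjevani et al., 2023). A meta-optimizer aims at more: it should do as well as an optimizer designed for the task. We formalize this for one feature of the task, the law of the gradient noise. For each noise law, we compare against the best algorithm that knows that law and may use unlimited memory and computation.

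Our model has additive noise with i.i.d. coordinates, smooth non-convex objectives with bounded gradients, and an $\ell_1$ stationarity criterion. In high dimension and at small target accuracy, hyper-gradient descent meets this benchmark over a non-parametric class of noise laws.

**Contributions.**

- We introduce BandMADA, a meta-adaptive optimizer with one stochastic gradient and $O(d)$ work per step. We bound its complexity by the Hellinger modulus of the noise, for symmetric unimodal densities that are Lipschitz near the mode and have a moment of order above one (Theorem 1). Its parameters do not depend on the noise.
- We prove a lower bound for every noise density and every stochastic gradient algorithm (Theorem 2). On the class above, the two bounds agree up to universal constants, with no logarithmic loss (Corollary 1).
- We show that tuning cannot replace learning (Theorem 3). For any list of up to $\exp(\varepsilon^{-1/6})$ coordinate-wise optimizers, there is a noise law on which all of them need $\Omega(\varepsilon^{-2})$ steps and BandMADA needs $O(\varepsilon^{-11/6})$. This holds for $L\Delta=32d\varepsilon^2$. The list may be a hyper-parameter grid over Adam, AVGrad, Yogi, Adan, Lion and their fixed or scheduled interpolations.

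**Related work.** Hyper-gradient descent was developed by Almeida et al. (1999), Baydin et al. (2018) and Chandra et al. (2022). Flennerhag et al. (2023), Gao et al. (2024) and Zhang et al. (2026) analyze it as online learning on a one-step loss. Our one-step inequality follows this approach and uses the regret argument of Zinkevich (2003). The additional work is to show that the regret costs only a constant factor relative to the optimal complexity for the given noise.

Nonlinear gradient maps under symmetric noise were studied by Bernstein et al. (2019) and Jakovetić et al. (2023), for maps fixed in advance. The asymptotic optimality of the score $-p'/p$ in stochastic approximation is classical (Polyak and Tsypkin, 1980), and Fabian (1973) estimated the score online. Those results describe the limiting variance near a root. Ours concern finite-time non-convex complexity and allow infinite Fisher information. Adaptation to unknown noise in estimation is studied by Stone (1975), Gupta et al. (2023) and Feng et al. (2024). Compton and Valiant (2025) use the Hellinger modulus as a benchmark for location estimation and show that unimodal step densities obstruct adaptation. We borrow that idea in Theorem 3.

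Our lower bound starts from the rotated chain of Carmon et al. (2020). Arjevani et al. (2023) add to that chain a noise designed to hide the next link. Drori and Shamir (2020) prove lower bounds for SGD-type methods. We are not aware of an earlier lower bound for all algorithms under an arbitrary prescribed noise density.

## 2 A Parameterized Optimizer for Unknown Noise

We write $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between occurrences. Let $\mathcal F(L,\Delta)$ be the set of $F:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and

$$F(0)-\inf F\le\Delta,\qquad \sup_x\|\nabla F(x)\|^2\le 2L\Delta .$$

The gradient bound is automatic on $\{F\le F(0)\}$, and we assume it everywhere. An algorithm starts at $x_0=0$ and observes only

$$g_t=\nabla F(x_{t-1})+\xi_t,$$

where all entries $\xi_{t,i}$ are i.i.d. with density $p$. It may choose $x_t$ as any randomized function of $g_1,\dots,g_t$. Its error is

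$$\mathrm{err}_T=\frac1T\sum_{t=0}^{T-1}\frac{\mathbb E\|\nabla F(x_t)\|_1}{d}.$$

Let $T_\varepsilon(\mathcal A,p)$ be the least $T$ at which algorithm $\mathcal A$ has $\mathrm{err}_T\le\varepsilon$ for all $F\in\mathcal F(L,\Delta)$.

The difficulty of the noise is measured by its *Hellinger modulus*

$$H_p(a)=\sup_{|b|\le a}\int\Big(\sqrt{p(y-b)}-\sqrt{p(y)}\Big)^2dy\in(0,2].$$

The triangle inequality in $L^2$ gives

$$H_p(b)\le\lceil b/a\rceil^2H_p(a)\qquad(a,b>0).\tag{1}$$

We call $p$ **admissible**, with parameters $\Lambda\ge1$, $\nu\in(1,2]$ and $\sigma$, if:

1. $p$ is even and non-increasing on $[0,\infty)$;
2. $p$ is $\Lambda p(0)^2$-Lipschitz on $\{|y|\le 1/(2\Lambda p(0))\}$;
3. $\int|y|^\nu p(y)\,dy\le\sigma^\nu$.

Condition 2 holds for some $\Lambda$ whenever $p$ is Lipschitz near $0$. Away from $0$, the density may have jumps, bounded support, or tails with infinite variance.

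Fix a resolution $a>0$. Our base optimizers are signSGD and its restrictions to bands of gradient magnitudes:

$$\phi_0(g)=\operatorname{sign}(g),\qquad \phi_k(g)=\operatorname{sign}(g)\,\mathbf 1\{ka\le|g|<(k+1)a\},\quad k=1,\dots,d.$$

They act entry by entry. Let $\Phi_t$ be the $d\times(d+1)$ matrix with columns $\phi_k(g_t)$. Each row has at most two non-zero entries, and these equal $\pm1$. For $q$ in the hypercube $\mathcal D=[0,1]^{d+1}$, the parameterized optimizer is

$$x_t=x_{t-1}-\alpha\Phi_tq .$$

## 3 The Meta-Adaptive Optimizer

**Learning interpolation coefficients.** As in MADA, all coordinates share the coefficients $q$, and these follow projected hyper-gradient steps.

> **Algorithm 1: BandMADA**
>
> **Input:** $L$, $\Delta$, resolution $a$. Set $\alpha=a/L$ and $\eta=1/(128\Delta)$.
>
> **Init.:** $x_0=0$, $q_1=0$. Observe $g_1$.
>
> **For** $t=1,2,\dots$:
>
> 1. Set $s_t=\alpha\Phi_tq_t$ and $x_t=x_{t-1}-s_t$.
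> 2. Observe $g_{t+1}$.
> 3. Set $q_{t+1}=\Pi_{\mathcal D}\big[q_t+\eta\alpha\Phi_t^\top(g_{t+1}-3Ls_t)\big]$.

**Hyper-gradient computation.** View $x_t$ as a function of $q_t$. By the chain rule,

$$\nabla_{q_t}\Big[F(x_t)+\tfrac{3L}2\|x_t-x_{t-1}\|^2\Big]=-\alpha\Phi_t^\top\big(\nabla F(x_t)-3Ls_t\big).$$

Step 3 replaces $\nabla F(x_t)$ by the next stochastic gradient. The method differs from that of Ozkara et al. (2024) in its base optimizers, in the proximal term, and in using the new coefficients immediately. The proximal term makes the one-step loss convex in $q$.

## 4 On Optimality of Learned Interpolations

The proofs are in Appendices A to C.

### 4.1 Convergence of BandMADA

**Theorem 1 (Convergence under admissible noise).** *Let $p$ be admissible and $ap(0)\le\Lambda^{-4}/64$. Put $N_a=L\Delta/(da^2)$, and assume*

$$N_a\ge1,\qquad dH_p(a)\ge32,\qquad (N_ad)^{\nu-1}H_p(a)\ge32(\sigma/a)^\nu.\tag{2}$$

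*Then for every $F\in\mathcal F(L,\Delta)$ and $T\ge1$, Algorithm 1 satisfies*

$$\mathrm{err}_T\le a\left(200+\frac{5120\,N_a}{H_p(a)\,T}\right).$$

**Remark.** The proof compares $q_t$ with coefficients that discretize the score of $p$. Unimodality is what makes them cheap to learn. It allows a comparator of bounded Euclidean norm, however many bands are used. It also makes every band a descent direction in expectation, so the progress of signSGD pays for the main part of the squared hyper-gradients.

### 4.2 A lower bound for every noise density

**Theorem 2 (Lower bound).** *Let $p$ be any density on $\mathbb R$, and put $N=L\Delta/(d\varepsilon^2)$ and $H=H_p(\varepsilon)$. Assume*

$$N\ge C,\qquad d\ge C\big(N^2\log(N/H)+1/H\big).$$

*For every algorithm, even one that knows $p$, there is $F\in\mathcal F(L,\Delta)$ such that, with probability at least $1/2$,*

$$\|\nabla F(x_t)\|_1\ge3d\varepsilon\qquad\text{for all }t<cN/H.$$

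**Corollary 1 (Instance optimality).** *Let $p$ be admissible, $\varepsilon p(0)\le\Lambda^{-4}$, and $N=L\Delta/(d\varepsilon^2)\ge C$. Let $d$ exceed a suitable polynomial in $N$ and $\sigma/\varepsilon$, which depends only on $\nu$. Then, with $a=\varepsilon/400$,*

$$c\,\frac{L\Delta}{d\varepsilon^2H_p(\varepsilon)}\le\inf_{\mathcal A}T_\varepsilon(\mathcal A,p)\le T_\varepsilon(\mathrm{BandMADA},p)\le C\,\frac{L\Delta}{d\varepsilon^2H_p(\varepsilon)} .$$

Table 1 evaluates this rate using standard Hellinger asymptotics (Ibragimov and Has'minskii, 1981). The same algorithm, with the same parameters, attains every row.

| Admissible noise | Order of $H_p(\varepsilon)$ as $\varepsilon\to0$ | Optimal complexity divided by $L\Delta/d$ |
|---|---|---|
| Finite Fisher information $I$ (Gaussian, Laplace, Student with more than one degree of freedom) | $I\varepsilon^2$ | $I^{-1}\varepsilon^{-4}$ |
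| Semicircle on $[-b,b]$ | $(\varepsilon/b)^{3/2}$ | $b^{3/2}\varepsilon^{-7/2}$ |
| Uniform on $[-b,b]$ | $\varepsilon/b$ | $b\,\varepsilon^{-3}$ |

*Table 1: Rates in the regime of Corollary 1.*

**Remark.** Since $\|v\|_1\le\sqrt d\|v\|$, Theorem 2 also applies to the Euclidean target $\bar\varepsilon=\sqrt d\,\varepsilon$. For isotropic Gaussian noise of total variance $\bar\sigma^2$, it gives $\Omega(L\Delta\bar\sigma^2/\bar\varepsilon^4)$. The minimax rate therefore does not require adversarially designed noise.

### 4.3 Learned versus tuned optimizers

Call an algorithm *coordinate-wise* if $x_{t,i}$ is a function of $t$, $i$, a random seed and $g_{1,i},\dots,g_{t,i}$. This allows unlimited memory and arbitrary schedules. It includes the parameterized optimizer of Ozkara et al. (2024) under any predetermined coefficient schedule.

**Theorem 3 (Polynomial separation).** *Let $\varepsilon\le c$, $d\ge C\varepsilon^{-4}$ and $L\Delta=32d\varepsilon^2$. For any list of at most $\exp(\varepsilon^{-1/6})$ coordinate-wise algorithms, there is an admissible $p$ with $(\Lambda,\nu,\sigma)=(2,2,3)$ such that every $\mathcal A$ in the list satisfies*

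$$T_\varepsilon(\mathcal A,p)\ge c\,\varepsilon^{-2},\qquad\text{while}\qquad T_\varepsilon(\mathrm{BandMADA},p)\le C\varepsilon^{-11/6}$$

*with $a=\varepsilon/400$.*

**Remark.** A single coordinate sees too few samples to discover the shape of this noise. The hyper-gradient sums over coordinates and so pools their samples.

## 5 Conclusion

For admissible i.i.d. noise in high dimension, a learned interpolation of sign-type optimizers has the optimal non-convex complexity for each noise law, up to universal constants. On some of these laws it is polynomially faster than any prescribed grid of coordinate-wise optimizers of the size allowed in Theorem 3.

**Limitations.** The noise is additive, independent of the iterate, and i.i.d. across coordinates, which is not an accurate model of mini-batch noise in a network. Optimality is for each noise law, but remains worst-case over objectives. The upper bound uses the $\ell_1$ criterion and knowledge of $L$ and $\Delta$, and its constants are large. It concerns Algorithm 1, not the parameterization used in the MADA experiments. Theorem 3 does not cover methods that couple coordinates, such as clipping by the global norm.

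**Future work.** It would be useful to extend the result to correlated noise. Another question is whether base optimizers with memory can remove unimodality or the regularity at the mode.

# Appendix

## A Setup and Proof of Theorem 1

**Setup.** Put $\vartheta=ap(0)\le\Lambda^{-4}/64$ and $M=\lceil\vartheta^{-1/2}\rceil$. Then $(M+2)\vartheta\le2\sqrt\vartheta\le1/(2\Lambda)$. Hence the Lipschitz condition holds on $|y|\le(M+2)a$, and $p\ge p(0)/2$ there. With the convention $0/0=0$, define

$$\pi_k=\int_{ka}^{(k+1)a}p,\qquad \delta_k=\pi_{k-1}-\pi_k,\qquad r_k=\frac{\delta_k}{\pi_{k-1}}\in[0,1],\qquad J=\vartheta^2+\sum_{k\ge M}r_k\delta_k .$$

The sum is at most $\pi_{M-1}\le\vartheta$, so $\vartheta^2\le J\le2\vartheta\le1/32$.

Let $\psi$ be bounded, odd and non-negative on $[0,\infty)$, and let $\xi\sim p$. For $G\ge0$, symmetry and unimodality give

$$\mathbb E\psi(G+\xi)=\int_0^\infty\psi(y)\big[p(y-G)-p(y+G)\big]dy\ge0,\tag{3}$$

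because the bracket is non-negative. The left side is odd in $G$. For $G\ge0$, write $h_0(G)=\mathbb E\operatorname{sign}(G+\xi)=\mathbb P(|\xi|<G)$.

**Lemma 1 (Bands retain the information).** $H_p(a)\le32J$.

*Proof.* Fix $|b|\le a$. Suppose $|y|\in[ka,(k+1)a)$ with $k\ge M+1$. Then $p(y)$ and $p(y-b)$ lie in $[\pi_{k+2}/a,\pi_{k-2}/a]$. These $y$ contribute to the Hellinger integral at most

$$2\big(\sqrt{\pi_{k-2}}-\sqrt{\pi_{k+2}}\big)^2\le8\sum_{l=k-1}^{k+2}\big(\sqrt{\pi_{l-1}}-\sqrt{\pi_l}\big)^2\le8\sum_{l=k-1}^{k+2}r_l\delta_l .$$

Summing over $k$ gives at most $32(J-\vartheta^2)$.

For $|y|<(M+1)a$, the integrand is at most $(\Lambda p(0)^2a)^2/(2p(0))$. This region contributes at most $(M+1)\Lambda^2\vartheta^3\le2\Lambda^2\vartheta^{5/2}\le\vartheta^2$. ∎

By Lemma 1, assumption (2) implies

$$dJ\ge1,\qquad \sigma^\nu\big(a/(L\Delta)\big)^{\nu-1}\le aJ.\tag{4}$$

**Lemma 2 (A good interpolation of small norm).** *There is $q^*\in\mathcal D$ with $\|q^*\|^2\le1/16$ such that $\phi^*=\sum_kq_k^*\phi_k$ satisfies, for all $G\in\mathbb R$,*

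$$G\,\mathbb E\phi^*(G+\xi)-2a\,\mathbb E\phi^*(G+\xi)^2-\tfrac18\sqrt J\,|G|h_0(|G|)\ge\frac J{32}\big(|G|-133a\big).$$

*Proof.* Let $S=\{k\ge M:\pi_{k-1}\ge J/2\}$. Since $k\pi_{k-1}\le1/2$, each $k\in S$ has $k\le1/J\le d$. The $\delta_k$ with $k\ge M$ and $k\notin S$ telescope to at most $J/2$. Therefore

$$\sum_{k\in S}r_k\delta_k\ge\frac J2-\vartheta^2,\qquad \sum_{k\in S}r_k^2\le\frac2J\sum_{k\in S}r_k^2\pi_{k-1}\le2 .$$

Set $\psi=\sum_{k\in S}r_k\phi_k$ and $\phi^*=\sqrt J\phi_0+\psi/8$. Then $\|q^*\|^2\le J+1/32\le1/16$. By symmetry we may assume $G\ge0$. Write $h(G)=\mathbb E\psi(G+\xi)$.

*Drift.* We claim that

$$\sqrt Jh_0(G)+h(G)\ge J/2\qquad(G\ge a).\tag{5}$$

If $a\le G\le Ma$, then $h_0(G)\ge\vartheta$. The bracket in (3) also integrates to at least $\delta_k$ over each band $k\ge M$. So the left side of (5) is at least $\vartheta^2+(J/2-\vartheta^2)$. If $G\ge Ma$, then $h_0(G)\ge M\vartheta\ge\sqrt\vartheta\ge\sqrt{J/2}$, and (5) follows from $h\ge0$.

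*Second moment.* We have $\mathbb E\psi(G+\xi)^2=\int_0^\infty\psi^2[p(y-G)+p(y+G)]\,dy$. For $G\le a$, this is at most $2\sum_Sr_k^2\pi_{k-1}\le2J$. For any $G\ge0$, the bounds $\psi^2\le\psi$ and $p(y+G)\le p(y)$ show that it is at most $h(G)+2J$. In both cases it is at most $2J+Gh(G)/a$. Consequently,

$$2a\,\mathbb E\phi^*(G+\xi)^2\le4aJ+\tfrac a{16}\mathbb E\psi(G+\xi)^2\le\tfrac{33}8aJ+\tfrac1{16}Gh(G).$$

The expression in the lemma is thus at least

$$\tfrac78\sqrt JGh_0(G)+\tfrac1{16}Gh(G)-\tfrac{33}8aJ\ge\tfrac J{32}(G-a)-\tfrac{33}8aJ.$$

The last step uses (5) for $G\ge a$ and non-negativity for $G<a$. ∎

### A.1 Proof of Theorem 1

Fix $t$. Abbreviate $G=\nabla F(x_{t-1})$, $G'=\nabla F(x_t)$, $\Phi=\Phi_t$, $s=s_t$ and $s^*=\alpha\Phi q^*$. The coefficient step has direction $z=z'+z''$, where

$$z'=\alpha\Phi^\top(G'-3Ls),\qquad z''=\alpha\Phi^\top\xi_{t+1}.$$

Put $e=q_{t+1}-q_t$ and $D_t=\|q_t-q^*\|^2/(2\eta)$. The optimality condition of the projection gives

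$$\langle z,q^*-q_t\rangle\le D_t-D_{t+1}+\langle z,e\rangle-\frac{\|e\|^2}{2\eta}.\tag{6}$$

**The left side of (6).** Both $\Phi$ and $q_t$ are independent of $\xi_{t+1}$, so $z''$ contributes zero in expectation. Smoothness gives $\|G'-G\|\le L\|s\|$ and $-\langle G',s\rangle\ge F(x_t)-F(x_{t-1})-\frac L2\|s\|^2$. Hence

$$\begin{aligned}\langle z',q^*-q_t\rangle&=\langle G'-3Ls,s^*-s\rangle\\&\ge\langle G,s^*\rangle+F(x_t)-F(x_{t-1})+\tfrac{5L}2\|s\|^2-4L\|s\|\|s^*\|\\&\ge\langle G,s^*\rangle-2L\|s^*\|^2+F(x_t)-F(x_{t-1})+\tfrac L2\|s\|^2.\end{aligned}\tag{7}$$

**The fresh noise.** Since $|e_k|\le1$,

$$z_k''e_k-\frac{e_k^2}{4\eta}\le\min\{\eta(z_k'')^2,|z_k''|\}\le\eta^{\nu-1}|z_k''|^\nu .$$

For independent symmetric $X_i$, conditioning on their absolute values and applying Jensen's inequality gives $\mathbb E|\sum X_i|^\nu\le\mathbb E(\sum X_i^2)^{\nu/2}\le\sum\mathbb E|X_i|^\nu$. The matrix $\Phi$ has at most $2d$ non-zero entries. By (4),

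$$\mathbb E\Big[\langle z'',e\rangle-\frac{\|e\|^2}{4\eta}\Big]\le2d\alpha\sigma^\nu(\eta\alpha)^{\nu-1}\le2d\alpha aJ.\tag{8}$$

**The remaining hyper-gradient.** We have $\|\Phi\|_{\rm op}^2\le2d$ and $\|G'-3Ls-G\|\le4L\|s\|$. Therefore

$$\langle z',e\rangle-\frac{\|e\|^2}{4\eta}\le\eta\|z'\|^2\le2\eta\alpha^2\|\Phi^\top G\|^2+64\eta da^2\|s\|^2.\tag{9}$$

Because $N_a\ge1$, the last term is at most $\frac L2\|s\|^2$.

Condition on $x_{t-1}$, and let $w$ be the conditional mean of $\Phi^\top G$. Applying (3) to each $\phi_k$ and to $\phi_0-\sum_{k\ge1}\phi_k$ gives $w_k\ge0$ and $\sum_{k\ge1}w_k\le w_0$. So $\|w\|^2\le2w_0^2$, where

$$w_0=\sum_i|G_i|h_0(|G_i|)\le2p(0)\|G\|^2\le4p(0)L\Delta .$$

The rows of $\Phi$ are conditionally independent and have squared norm at most $2$. It follows that

$$2\eta\alpha^2\,\mathbb E\big[\|\Phi^\top G\|^2\mid x_{t-1}\big]\le4\eta\alpha^2\big(w_0^2+\|G\|^2\big)\le\frac{\alpha\vartheta w_0}8+\frac{\alpha a}{16}\le\frac{\alpha\sqrt Jw_0}8+\frac{\alpha adJ}{16}.\tag{10}$$

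**Summation.** Let $V_t=F(x_t)+D_{t+1}$. When we combine (6) to (10), the terms in $\|s\|^2$ cancel, and we obtain

$$\mathbb E\Big[\langle G,s^*\rangle-2L\|s^*\|^2-\tfrac18\alpha\sqrt Jw_0\Big]\le\mathbb E[V_{t-1}-V_t]+\tfrac{33}{16}\alpha adJ .$$

Since $L\alpha=a$, Lemma 2 applies to each coordinate on the left. This gives

$$\frac{\alpha J}{32}\Big(\mathbb E\|\nabla F(x_{t-1})\|_1-199da\Big)\le\mathbb E[V_{t-1}-V_t].$$

Finally, $V_0-V_T\le\Delta+64\Delta\|q^*\|^2\le5\Delta$. Summing over $t$ yields $\mathrm{err}_T\le199a+160aN_a/(JT)$, and Lemma 1 finishes the proof. ∎

## B Proof of Theorem 2 and Corollary 1

We use two published facts.

**Fact 1 (Kashin, 1977).** There is a universal $c_0>0$ such that each $\mathbb R^d$ has a subspace $E$ of dimension $\lfloor d/2\rfloor$ on which $\|v\|_1\ge c_0\sqrt d\|v\|$.

**Fact 2 (Lévy; see Ledoux, 2001).** If $u$ is uniform on the unit sphere of an $m$-dimensional space and $\varphi$ is $1$-Lipschitz, then $\mathbb P(|\varphi(u)-\mathbb E\varphi(u)|\ge r)\le2e^{-cmr^2}$.

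The hard function hides a chain of random directions. In the usual chain, an algorithm can uncover the next link by taking a long step along a weak estimate of the current one. We add a gate that switches off the last active link when the query is far from the span of the hidden directions. Progress then requires a *constant* correlation with the current direction, which costs order $1/H$ samples.

### B.1 The gated chain

Let $u_1,\dots,u_n$ be orthonormal vectors in $E$. For $x\in E$, put $y_k=\langle u_k,x\rangle$ and $v=x-\sum_ky_ku_k$.

Fix a smooth non-decreasing $\Gamma$ with $\Gamma=0$ on $(-\infty,\frac12]$ and $\Gamma=1$ on $[1,\infty)$. It is non-negative with bounded second derivative, so $(\Gamma')^2\le C\Gamma$. Set

$$\Theta(y)=4\arctan y+2\pi,\qquad\tau=\frac1{4\sqrt n},\qquad\beta(y)=y^2\big(1-\Gamma(|y|/2\tau)\big).$$

The function $\Theta$ is positive, bounded and increasing, with $\Theta'\ge2$ on $[-1,1]$. We have $\beta(y)=y^2$ for $|y|\le\tau$. Everywhere, $0\le\beta\le4\tau^2$, $|\beta'|\le C\tau$ and $|\beta''|\le C$. Define

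$$\rho=\|x\|^2-\sum_k\big(y_k^2-\beta(y_k)\big)=\|v\|^2+\sum_k\beta(y_k),\qquad Z_i=\sum_{k>i}\Gamma(y_k),$$

$$\lambda_i=\Gamma(y_i)\Theta(y_{i+1}),\qquad W_0=\Theta(y_1)+\sum_{i=1}^{n-1}\lambda_i,\qquad W_1=\sum_{i=1}^{n-1}\lambda_i\big(1-\Gamma(Z_i)\big),$$

and $W=W_0-\Gamma(\rho)W_1\ge0$.

Let $R=C_0\sqrt n$ for a large universal $C_0$. Let $\omega(r)=r^2/2$ for $r\le R$, and $\omega(r)=Rr-R^2/2$ otherwise. The hard function is

$$f(x)=\omega(\|x\|)-\big(1-\Gamma(\|x\|/2R)\big)W(x).$$

Write $f_j$ for the same construction using only $u_1,\dots,u_j$, with $\tau$ and $R$ unchanged.

**Lemma 3 (Regularity).** *For a universal $C_1$, the function $f$ is $C_1$-smooth, $\|\nabla f\|\le C_1\sqrt n$, and $f(0)-\inf f\le C_1n$.*

*Proof.* In the variables $y$, the function $W_0$ is at most $Cn$ and has bounded partial derivatives. Its Hessian is tridiagonal with bounded entries.

Next consider $W_1$ at a fixed point. Only indices in $I=\{i:Z_i<1\}$ contribute to its value or derivatives, and $\sum_{i\in I}\Gamma(y_i)\le2$. Hence

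$$\sum_{i\in I}\lambda_i\le C,\qquad\sum_{i\in I}\|\nabla\lambda_i\|^2\le C .$$

For $i\in I$, we have $\|\nabla Z_i\|^2\le CZ_i\le C$, and $\nabla^2Z_i$ is diagonal and bounded. So $b_i=1-\Gamma(Z_i)$ has bounded gradient and Hessian. Each $\lambda_i$ involves only $y_i$ and $y_{i+1}$. It follows that $W_1$, $\nabla W_1$, $\sum_Ib_i\nabla^2\lambda_i$ and $\sum_I\lambda_i\nabla^2b_i$ have norm at most $C$. For a unit vector $\zeta$, the cross terms of the Hessian satisfy

$$\sum_{i\in I}|\langle\nabla\lambda_i,\zeta\rangle\langle\nabla b_i,\zeta\rangle|\le C\sum_{i\in I}\|\nabla\lambda_i\|\big(|\zeta_i|+|\zeta_{i+1}|\big)\le C$$

by Cauchy–Schwarz. Thus $\|\nabla^2W_1\|\le C$.

The Hessian of $\rho$ is bounded, and $\nabla\rho=2v+\sum_k\beta'(y_k)u_k$ is bounded where $\rho\le1$. So $\Gamma(\rho)$ has bounded gradient and Hessian. Altogether,

$$W\le Cn,\qquad\|\nabla W\|\le C\sqrt n,\qquad\|\nabla^2W\|\le C.$$

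Choose $C_0\ge1$ so that $R\ge\sup\|\nabla W\|+1$. The radial cutoff has gradient $O(1/R)$ and Hessian $O(1/R^2)$. The product rule now gives the lemma. ∎

**Lemma 4 (No early stationary points).** *If $y_n<1$ or $\|x\|\ge R$, then $\|\nabla f(x)\|\ge1/2$.*

*Proof.* Suppose $\|x\|\ge R$. The cutoff is non-increasing and $W\ge0$, so the radial derivative is at least $R-\|\nabla W\|\ge1$.

Suppose $\|x\|<R$ and $\|v\|\ge1/2$. The derivative along $v/\|v\|$ is $\|v\|(1+2\Gamma'(\rho)W_1)\ge1/2$.

In the remaining case $\rho<1/4+4n\tau^2=1/2$, so $f=\|x\|^2/2-W_0$ near $x$. Let $j$ be the first index with $y_j<1$. Then $\langle\nabla f,u_j\rangle\le y_j-\Theta'(y_j)\le-1$. ∎

Call $x$ **$j$-safe** if either $\|x\|\ge2R$, or

$$|y_k|<\tau\ \text{ for all }k>j\qquad\text{and}\qquad|y_j|\le\tfrac13\Big\|x-\sum_{k<j}y_ku_k\Big\|.\tag{11}$$

The function $f_j$ is given by a formula in $\|x\|^2,y_1,\dots,y_j$. The chain rule therefore writes

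$$\nabla f_j(x)=B_j+\gamma_ju_j,$$

where the vector $B_j$ and the scalar $\gamma_j$ are determined by $x$, $u_1,\dots,u_{j-1}$ and $y_j$.

**Lemma 5 (Safe points expose one new direction).** *If $x$ is $j$-safe, then $\nabla f(x)=\nabla f_j(x)$ and $|\gamma_j|\le C_2$ for a universal $C_2$.*

*Proof.* For $\|x\|\ge2R$, the cutoff and its gradient vanish, and the claim is clear. Otherwise (11) holds. For $k>j$, we then have $\beta(y_k)=y_k^2$ and $\Gamma(y_k)=0$ near $x$. So near $x$, the function $W$ differs from its counterpart in $f_j$ only by $\lambda_j(1-\Gamma(\rho))$, a term that is absent if $j=n$. By (11),

$$\rho\ge\Big\|x-\sum_{k\le j}y_ku_k\Big\|^2\ge8y_j^2 .$$

If $y_j<1/2$, then $\lambda_j=0$ near $x$. If $y_j\ge1/2$, then $\rho\ge2$, and $\Gamma(\rho)=1$ near $x$. In both cases $f=f_j$ near $x$.

Up to the cutoff factor, and with all quantities taken from $f_j$,

$$-\gamma_j=\partial_jW_0-\Gamma(\rho)\partial_jW_1-\Gamma'(\rho)\big(\beta'(y_j)-2y_j\big)W_1.$$

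The estimates in the proof of Lemma 3 apply to $f_j$ as well. Also, $\Gamma'(\rho)\ne0$ forces $8y_j^2\le1$. Hence $\gamma_j$ is bounded. ∎

### B.2 The cost of finding one direction

**Lemma 6.** *Let $u$ be uniform on the unit sphere of a subspace $V\subset\mathbb R^d$ with $\dim V\ge d/4$, and let $P_V$ be the orthogonal projection onto $V$. In each round $t=1,\dots,\ell$, a randomized adaptive player:*

1. *chooses $x_t$ and is told $\langle u,x_t\rangle$;*
2. *chooses $|\gamma_t|\le A$ and is told $\gamma_t\varepsilon\sqrt d\,u+\xi_t$.*

*There is $c_A>0$, depending only on $A$, such that if $(\ell-1)H\le c_A$ and $\ell\le d/400$, then*

$$\mathbb P\big(\exists t\le\ell:\ |\langle u,x_t\rangle|>\tfrac13\|P_Vx_t\|\big)\le Ce^{-c\sqrt d}.$$

*Proof.* Call this event $\mathcal B$. It depends on only the first $\ell-1$ noisy answers. For $\ell=1$ the claim follows from Fact 2. Otherwise we may assume $H\le c_A\le1/2$.

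Shifts of $p$ can have infinite Kullback–Leibler divergence from $p$. We therefore compare with a game that occasionally reveals a coordinate.

*A reference density.* Let $p_b=p(\cdot-b)$ and $H_b=\int(\sqrt{p_b}-\sqrt p)^2$. Put $U_b=\{p_b>4p\}$ and $\kappa_b=\int_{U_b}p_b$, so that $\kappa_b\le4H_b$. Let $\tilde p_b=p_b\mathbf 1_{U_b}/\kappa_b$, or $\tilde p_b=p$ if $\kappa_b=0$. Define

$$m_b=(1-H)p+H\tilde p_b .$$

Outside $U_b$, we have $(p_b-p)^2/p\le9(\sqrt{p_b}-\sqrt p)^2$. Since $\int_{U_b}p\le\kappa_b$,

$$\int_{U_b^c}\frac{p_b^2}p\le9H_b+2(1-\kappa_b)-(1-\kappa_b)\le1+9H_b .$$

Together with (1), this gives

$$\int\frac{p_b^2}{m_b}\le(1+2H)(1+9H_b)+\frac{\kappa_b^2}H\le1+36H\Big(1+\frac{|b|}\varepsilon\Big)^4.\tag{12}$$

Let $\mathbb Q$ be the law of the game in which entry $i$ of answer $t$ is drawn from $m_b$ instead of $p_b$, where $b=\gamma_t\varepsilon\sqrt d\,u_i$.

*The event is exponentially unlikely under $\mathbb Q$.* Mark each pair $(t,i)$ with $t<\ell$ independently with probability $H$. Unmarked entries are drawn from $p$ and marked entries from $\tilde p_b$. If $c_A$ is small, a Chernoff bound shows that there are at most $d/400$ marks, except with probability $e^{-cd}$.

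Condition on such marks and on all randomness other than $u$. The game can then be simulated from the marked coordinates $u_i$ and the values $\langle u,x_t\rangle$. These are at most $k=\lfloor d/200\rfloor$ adaptive linear measurements of $u$.

Orthonormalize the measurement vectors inside $V$, padding to exactly $k$ of them. Given the earlier measurements, the unmeasured component of $u$ is uniform on a sphere in their orthogonal complement. By induction, the $k$ measurements have the law of $k$ fixed orthonormal coordinates of $u$. Their norm has mean at most $\sqrt{k/\dim V}<1/6$, and it exceeds $1/3$ on $\mathcal B$. By Fact 2, $\mathbb Q(\mathcal B)\le3e^{-c_1d}$ for a universal $c_1>0$.

*Change of measure.* We have $\mathbb Eu_i^4\le3/(\dim V)^2$, so $\mathbb E\|u\|_4\le3d^{-1/4}$. By Fact 2, the event $\mathcal G=\{\|u\|_4\le4d^{-1/4}\}$ fails with probability at most $2e^{-c\sqrt d}$.

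Let $\mathcal L$ be the likelihood ratio of the true game to $\mathbb Q$ over the first $\ell-1$ rounds. For $u\in\mathcal G$, applying (12) round by round gives

$$\mathbb E_{\mathbb Q}[\mathcal L^2\mid u]\le\exp\Big(36H(\ell-1)\sum_i\big(1+A\sqrt d|u_i|\big)^4\Big)\le e^{C(1+A^4)c_Ad}.$$

Choose $c_A$ so that the exponent is at most $c_1d/2$. Cauchy–Schwarz then gives $\mathbb P(\mathcal B\cap\mathcal G)\le\sqrt3\,e^{-c_1d/4}$. ∎

### B.3 Proof of Theorem 2

Put $K=6/c_0$, $n=\lfloor N/(C_1K)^2\rfloor\ge2$ and $\mu=C_1K\varepsilon\sqrt d/L$. Draw $u_1,\dots,u_n$ as a uniformly random orthonormal frame in $E$, and let

$$F(x)=\frac{L\mu^2}{C_1}f(P_Ex/\mu),\qquad\text{so that}\qquad\nabla F(x)=K\varepsilon\sqrt d\;\nabla f(P_Ex/\mu)\in E .$$

By Lemma 3, $F$ is $L$-smooth, its gap is at most $L\mu^2n\le\Delta$, and $\|\nabla F\|^2\le L\Delta$. So $F\in\mathcal F(L,\Delta)$. Below we identify a query $x$ with $P_Ex/\mu$.

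Let $A=KC_2$ and $\ell=1+\lfloor c_A/H\rfloor$. The assumption on $d$ ensures $\ell\le d/400$ and $\dim E-n\ge d/4$. Divide the first $(n-1)\ell$ queries into phases $j=1,\dots,n-1$ of length $\ell$.

Consider an auxiliary run that answers in phase $j$ with

$$K\varepsilon\sqrt d\,(B_j+\bar\gamma_ju_j)+\xi_t,$$

where $\bar\gamma_j$ is $\gamma_j$ clipped to $[-C_2,C_2]$. It uses the same frame, noise and seed as the true run. Suppose that for every $j$, all its phase-$j$ queries are $j$-safe. Then Lemma 5 and induction show that the two runs coincide.

We bound the probability of an unsafe query in the auxiliary run. Condition on $u_1,\dots,u_{j-1}$ and on the earlier phases. Then $u_j$ is uniform on the sphere of $V=E\cap\{u_1,\dots,u_{j-1}\}^\perp$, and the player of Lemma 6 can simulate phase $j$. So the second condition in (11) fails during this phase with probability at most $Ce^{-c\sqrt d}$.

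Given $u_1,\dots,u_j$, the phase-$j$ queries are independent of each $u_k$ with $k>j$. For a query of norm below $2R$, Fact 2 gives

$$\mathbb P(|y_k|\ge\tau)\le2e^{-cd\tau^2/R^2}\le2e^{-cd/n^2}.$$

The total failure probability is at most $Cne^{-c\sqrt d}+2n^2\ell e^{-cd/n^2}$. By the assumption on $d$, this is at most $1/2$.

A $j$-safe point with $j<n$ satisfies the hypothesis of Lemma 4. By Fact 1, at such a point

$$\|\nabla F\|_1\ge c_0\sqrt d\cdot K\varepsilon\sqrt d/2=3d\varepsilon .$$

Thus, with probability at least $1/2$, the first $(n-1)\ell\ge cN/H$ queries all satisfy this bound. Averaging over the frame gives one fixed $F$ with the same property. ∎

### B.4 Proof of Corollary 1

By Markov's inequality, $\mathbb P(|\xi|\ge4\sigma)\le1/4$. So $p$ and its shift by $8\sigma$ are at total variation distance at least $1/2$, which gives $H_p(8\sigma)\ge1/4$. By (1), $H_p(a)\ge1/(4\lceil8\sigma/a\rceil^2)$. The dimension conditions of Theorems 1 and 2 therefore hold beyond a polynomial threshold.

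Theorem 2 gives $\mathrm{err}_T\ge3\varepsilon/2$ for $T\le cN/H_p(\varepsilon)$. Theorem 1 with $a=\varepsilon/400$ gives $\mathrm{err}_T\le\varepsilon$ for $T\ge26N_a/H_p(a)$. Finally, $N_a=400^2N$, and $H_p(\varepsilon)\le400^2H_p(a)$ by (1). ∎

## C Proof of Theorem 3

We hide a random staircase in a regular density and apply the second-moment method (Ingster and Suslina, 2003).

**The noise.** Let $\kappa=3/23$, and define the density

$$\bar p(y)=\kappa\cdot\begin{cases}2,&|y|\le1,\\3-|y|,&1\le|y|\le2,\\(3-|y|)_+^2,&|y|\ge2.\end{cases}$$

Its square root is Lipschitz and compactly supported, so $H_{\bar p}(16\varepsilon)\le C\varepsilon^2$.

Divide $[1,2]$ into $m=\lceil\varepsilon^{-5/6}\rceil$ cells of width $w=1/m$. On a cell with local coordinate $z\in[0,1]$, the density $\bar p$ is a constant plus $\kappa w(1-z)$. On cell $l$, replace $1-z$ by

$$\tfrac12\big(\mathbf 1\{z<U_l\}+\mathbf 1\{z<1-U_l\}\big),$$

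where the $U_l$ are independent and uniform on $[0,1]$. Reflect this change to the negative axis.

The replacement preserves the mass of each cell and the monotonicity of the density. The resulting random density $p$ is admissible with parameters $(2,2,3)$. It satisfies $\mathbb Ep=\bar p$ and $|p-\bar p|\le\kappa w$.

**BandMADA is fast.** Each cell has a downward jump of size at least $\kappa w/2$ in its first half. For small $\varepsilon$ we have $\varepsilon\le w/2$, so the intervals of length $\varepsilon$ that follow these jumps are disjoint. On them, $p(y-\varepsilon)-p(y)\ge\kappa w/2$. Since $p\le2\kappa$,

$$H_p(\varepsilon)\ge m\varepsilon\,\frac{(\kappa w/2)^2}{8\kappa}\ge c\,\varepsilon^{11/6}.$$

Take $a=\varepsilon/400$. Then $N_a$ is a universal constant, and (2) follows from (1) and $d\ge C\varepsilon^{-4}$. Theorem 1 gives $T_\varepsilon(\mathrm{BandMADA},p)\le C\varepsilon^{-11/6}$.

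**One coordinate cannot detect the staircase.** Let $T_0=\lfloor c_2\varepsilon^{-2}\rfloor$ with $c_2\le0.01$. Let $\mathcal E$ be any event about $p$ with $\mathbb P(\mathcal E)\ge\exp(-2\varepsilon^{-1/6})$. Put $Q=\mathbb E[p^{\otimes T_0}\mid\mathcal E]$. We claim that

$$\mathrm{TV}\big(Q,\bar p^{\otimes T_0}\big)\le1/8.\tag{13}$$

Let $p'$ be an independent copy of $p$, and set $X=\int(p-\bar p)(p'-\bar p)/\bar p$. This is a sum of $m$ independent centered terms, each bounded by $w^3$ in absolute value. Hoeffding's lemma gives $\mathbb Ee^{\theta X}\le e^{\theta^2w^5/2}$. With $r=200\varepsilon^{-1/6}$, Jensen's inequality yields

$$1+\chi^2\big(Q\,\|\,\bar p^{\otimes T_0}\big)=\mathbb E\big[(1+X)^{T_0}\mid p,p'\in\mathcal E\big]\le\Big(\frac{\mathbb Ee^{rT_0X}}{\mathbb P(\mathcal E)^2}\Big)^{1/r}\le e^{0.02+100c_2^2}\le e^{0.03}.$$

The bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ now gives (13).

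**Two objectives.** Let $\varphi(0)=0$, and let $\varphi'(x)$ be $Lx$ clipped to $[-8\varepsilon,8\varepsilon]$. Both functions

$$F_\pm(x)=\sum_i\varphi(x_i\mp8\varepsilon/L)$$

belong to $\mathcal F(L,\Delta)$. For every $x$ and $i$, the two numbers $|\partial_iF_\pm(x)|$ lie in $[0,8\varepsilon]$ and sum to at least $8\varepsilon$.

Fix a coordinate-wise algorithm, a coordinate $i$ and a time $t<T_0$. Because $F_\pm$ are separable, $x_{t,i}$ depends only on the seed and the noise in coordinate $i$.

First let that noise have density $\bar p$. Given the same history, the next observations under $F_+$ and $F_-$ have laws that differ by a shift of at most $16\varepsilon$. The Hellinger affinity of the two histories is therefore at least $(1-C\varepsilon^2)^{T_0}$. For small $c_2$, their total variation distance is at most $1/4$. Hence

$$\mathbb E_+|\partial_iF_+(x_t)|+\mathbb E_-|\partial_iF_-(x_t)|\ge6\varepsilon .$$

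Now draw $p$ conditionally on $\mathcal E$ instead. By (13), each expectation changes by at most $\varepsilon$. Averaging over $i$ and $t$ gives, for every $T\le T_0$,

$$\mathbb E\big[\mathrm{err}_T(F_+,p)+\mathrm{err}_T(F_-,p)\mid\mathcal E\big]\ge4\varepsilon.\tag{14}$$

**Choosing the density.** Suppose that for every realization of $p$, some listed algorithm has $\mathrm{err}_T\le\varepsilon$ on both objectives at some $T\le T_0$. For small $\varepsilon$, there are at most $\exp(2\varepsilon^{-1/6})$ pairs of an algorithm and such a $T$. One pair therefore succeeds on an event $\mathcal E$ of probability at least $\exp(-2\varepsilon^{-1/6})$. For this pair, the left side of (14) is at most $2\varepsilon$, a contradiction.

So there is a realization $p$ for which every listed algorithm has $T_\varepsilon(\mathcal A,p)>T_0$. ∎
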